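\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}

\begin{document}

\title{Lower Bounds for Randomized Sparse-Update Methods\\ to Solve Sparse Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy coordinate descent and the Frank--Wolfe method solve a sparse system $Ax\approx b$ over the unit simplex in $O(\varepsilon^{-2})$ iterations, each of which consults a heap of partial derivatives. We ask how far randomization, momentum or a better selection rule can reduce this count. Let $A$ have $n$ columns of norm at most one and at most $d$ non-zeros per row and column, and let residual $\varepsilon/2$ be attainable. Consider any randomized method that sees the least-squares objective only through finite-precision heaps, sums and samples of its partial derivatives. We prove that to reach residual $\varepsilon$ it must, in the worst case, read
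\[
\Omega\big(\min\{\varepsilon^{-2},\ \sqrt n/\varepsilon,\ n(1+d/\ln n)^{1/3}\}\big)
\]
bits. A deterministic method matches this up to logarithmic factors whenever $\varepsilon\ge n^{-1/2}(1+d/\ln n)^{-1/3}$. The hard matrices are general sparse matrices, not PageRank matrices.

The argument gives two further bounds for $\kappa$ between an absolute constant and $(n/\ln n)^{2/3}$. Two processors, each holding half the rows of a positive definite system with condition number $\kappa$, must exchange $\Omega(n\sqrt\kappa)$ bits to reach relative residual $1/\kappa$. Minimizing an $L$-smooth convex quadratic from distance $R$ to accuracy $LR^2/\kappa$ takes $\Omega(n\sqrt\kappa)$ exact partial derivatives. In this range accelerated coordinate descent is therefore optimal among all adaptive randomized methods that use this oracle.
\end{abstract}

\noindent\textbf{AMS Subject Classification:} 90C25, 90C60, 65F10, 68Q11

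\section{Introduction}

We study a system of linear equations $Ax=b$ whose solution is sought in the unit simplex $\Delta_n=\{x\ge0:\sum_i x_i=1\}$. The matrix $A$ has $n$ columns and is \emph{$d$-sparse}: each row and each column has at most $d$ non-zeros. The columns of $A$ and the vector $b$ have Euclidean norm at most one. The task is to
\begin{equation}\label{eq:main}
\text{find } x\in\Delta_n \text{ with } \|Ax-b\|_2\le\varepsilon,\quad\text{given that }\min_{u\in\Delta_n}\|Au-b\|_2\le\varepsilon/2 .
\end{equation}
PageRank is the case $A=(I-P^\top)/\sqrt2$, $b=0$.

Anikin, Gasnikov, Gornov, Kamzolov, Maximov and Nesterov~\cite{anikin} treat this case by sparse updates. Their methods \texttt{NL1} and \texttt{S-FW} keep the gradient of $f(x)=\frac12\|Ax-b\|_2^2$ in binary heaps, read its extreme entries, and change one or two coordinates. The Frank--Wolfe method \texttt{S-FW} stops after $O(\varepsilon^{-2})$ iterations, in time $O(n+d^2\varepsilon^{-2}\ln n)$. They ask whether the dependence on $\varepsilon$ and $d$ can be improved without losing linearity in $n$. Their count of iterations uses only the column norms of $A$. It is thus natural to ask what methods of this kind can achieve on Problem~\eqref{eq:main}.

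Many such methods are available. They include greedy rules~\cite{nutini,ramesh}, accelerated random coordinate descent~\cite{nesterov,leesidford}, and combinations of the two~\cite{lu}. Primal--dual methods that sample rows and columns of $A$ reach a $1/\varepsilon$ dependence at the price of a factor $\sqrt n$~\cite{carmon}.

Lower bounds are less complete. The sparsity argument for the Frank--Wolfe method~\cite{jaggi} says nothing beyond $n$ iterations. Bounds of order $n\sqrt\kappa$, where $\kappa$ is the condition number, are known for linear-span methods with obliviously sampled coordinates or with high-dimensional blocks~\cite{leesidford,hannah}. Bounds for unrestricted randomized methods count full matrix--vector products~\cite{simchowitz,braverman,derezinski}, and so miss the factor $n$. In communication complexity, the bound of Tsitsiklis and Luo~\cite{tsitsiklis} does not grow with $\kappa$. The quadratic bounds of~\cite{vempala} and~\cite{dagan} concern exact solutions and one-way protocols, respectively.

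The obstacle is that a heap compares all $n$ partial derivatives at once, and a randomized method may combine what it reads in any way. We avoid tracking its iterates altogether. We build the objective from two weakly correlated random matrices, so that a good solution is a \emph{certificate} of their correlation. For independent matrices such a certificate exists only with exponentially small probability. On the other hand, each bit read from the heaps carries very little evidence of correlation. Comparing the two quantities gives the lower bound.

\subsection{Contribution}

We prove the following.
\begin{enumerate}
\item Every randomized \emph{split method} for Problem~\eqref{eq:main} reads
\[
\Omega\big(\min\{\varepsilon^{-2},\sqrt n/\varepsilon,n(1+d/\ln n)^{1/3}\}\big)
\]
bits in the worst case (Theorem~\ref{thm:main}). Split methods include all methods driven by finite-precision heaps, sums and samples of partial derivatives. In this class the exponent $2$ of $1/\varepsilon$ cannot be lowered while the dimension enters only through a nearly linear additive term (Corollary~\ref{cor:exponent}).
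\item Solving a positive definite system whose rows are divided between two processors takes $\Omega(n\sqrt\kappa)$ bits, in any number of rounds (Theorem~\ref{thm:system}). Here $\kappa\le(n/\ln n)^{2/3}$ and the relative residual is $1/\kappa$.
\item With exact function values and partial derivatives, accelerated coordinate descent is optimal up to a constant factor among all randomized methods (Theorem~\ref{thm:exact}). This holds already for quadratics, provided that $LR^2/\delta$ lies between a constant and $(n/\ln n)^{2/3}$.
\item An accelerated version of \texttt{NL1} matches the first two terms of Theorem~\ref{thm:main} up to logarithmic factors (Theorem~\ref{thm:upper}). It is assembled from known tools and serves to show tightness.
\end{enumerate}

To our knowledge, the bounds in items 1--3 are the first for these problems to contain the product of the dimension and the accelerated rate with no restriction on how a randomized method forms its iterates. Table~\ref{tab} compares them with earlier work.

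\begin{table}[ht]\footnotesize\centering
\begin{tabular}{|l|p{4.1cm}|p{4.6cm}|}\hline
\textbf{Reference}&\textbf{Methods covered}&\textbf{Lower bound}\\\hline
\cite{jaggi}&one new non-zero per step&$\min\{\varepsilon^{-2},n\}$ steps\\\hline
\cite{leesidford,hannah}&linear span; oblivious sampling or large blocks&$n\sqrt\kappa$ steps\\\hline
\cite{derezinski}&randomized, matrix--vector oracle&$\sqrt\kappa\ln(1/\varepsilon)$ products\\\hline
Theorem~\ref{thm:main}&randomized split methods&$\min\{\varepsilon^{-2},\sqrt n/\varepsilon\}$ bits, for $\varepsilon\ge n^{-1/2}(1+d/\ln n)^{-1/3}$\\\hline
Theorem~\ref{thm:system}&randomized protocols&$n\sqrt\kappa$ bits, for $\kappa\le(n/\ln n)^{2/3}$\\\hline
Theorem~\ref{thm:exact}&randomized, exact scalar oracle&$n\sqrt{LR^2/\delta}$ queries, for $LR^2/\delta\le(n/\ln n)^{2/3}$\\\hline
\end{tabular}
\caption{Lower bounds for convex quadratic problems, up to constant factors.}\label{tab}
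\end{table}

Theorem~\ref{thm:main} has two limits. Its hard matrices are not of the form $I-P^\top$, so it does not constrain methods that exploit stochasticity. It also concerns access to $f$ and $\nabla f$. Primal--dual methods that read $A$ itself, such as \texttt{GK} in~\cite{anikin} and those of~\cite{carmon}, are outside its scope.

\subsection{Paper structure and notation}

Section~\ref{sec:model} defines split methods and states the main theorem, and Section~\ref{sec:lower} proves it. Section~\ref{sec:more} treats linear systems and exact oracles. Section~\ref{sec:upper} gives the matching algorithm. Technical proofs are in the appendices.

Two ingredients of the lower bound are borrowed. One is the bound of Hadar, Liu, Polyanskiy and Shayevitz~\cite{hadar} on detecting correlation by communication. The other is the tridiagonal analysis of the spectral edge by Ledoux and Rider~\cite{ledoux}. We prove both in the form needed here. The principle that a sharp threshold forces many queries is familiar from decision trees~\cite{odonnell} and percolation~\cite{dewan}. Nearly critical Wigner matrices were used for matrix--vector lower bounds in~\cite{simchowitz}.

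We write $\|\cdot\|$ for the Euclidean and operator norms, $e_1$ for the first unit vector, and $\KL$ for relative entropy in nats. The letters $c$ and $C$ denote positive absolute constants. A \emph{GOE matrix} of order $m$ is $(Z+Z^\top)/\sqrt{2m}$, where $Z$ has independent $\mathcal N(0,1)$ entries. All maps are Borel.

In a \emph{protocol}, two parties, Alice and Bob, exchange bits. The speaker is determined by the previous bits, and each bit depends on these and on the speaker's input. A randomized protocol may also use shared random numbers.

\section{Sparse-update methods and their complexity}\label{sec:model}

Picture the partial derivatives of $f$ at the leaves of a balanced binary tree. A sparse-update method acts on what arrives at the root. We allow unlimited computation inside the two subtrees of the root, and charge only for the bits that leave them.

\begin{definition}
A \emph{split method} fixes a partition $\{1,\dots,n\}=S_1\cup S_2$ with $|S_1|,|S_2|\ge n/4$. The \emph{data} of $S_s$ consist of $\|b\|$ and of the rows of $A^\top A$ and $A^\top b$ indexed by $S_s$. The method asks a sequence of questions, each an arbitrary $\{0,1\}$-valued function of the data of one part. The questions, and the final output $x\in\Delta_n$, may depend on all earlier answers and on random numbers. The \emph{cost} is the maximal number of questions.
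\end{definition}

The data of a part determine $\partial_i f(x)$ for each of its indices $i$ and every $x$. Suppose that each coordinate carries a $w$-bit key, computed from its own partial derivatives at any points and from anything the method has read. Then each of the following costs $O(w+\ln n)$ questions:
\begin{itemize}
\item reading a key;
\item finding the largest or smallest key and its index;
\item adding all keys, which gives norms, inner products and function values;
\item sampling an index with probability proportional to its key.
\end{itemize}
In the last three cases each part reports its own extremum, or its own sum and sample.

Thus an iteration of \texttt{NL1} or \texttt{S-FW} with $w$-bit keys costs $O(w+\ln n)$. The same holds for the coordinate methods of~\cite{nesterov,leesidford,nutini,lu}, and for sampling from exponential weights of the accumulated gradient. Moving the iterate is free, even when the move is dense.

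\begin{theorem}\label{thm:main}
Let $n\ge4$, $2\le d\le n$ and $0<\varepsilon\le1/6$. Suppose that a split method solves every $d$-sparse instance of Problem~\eqref{eq:main} with probability at least $2/3$. Then its cost is at least
\[
c\,\min\Big\{\frac1{\varepsilon^2},\ \frac{\sqrt n}{\varepsilon},\ n\Big(1+\frac d{\ln n}\Big)^{1/3}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:exponent}
For no constants $\gamma,K>0$ can split methods solve Problem~\eqref{eq:main}, for all $n,d,\varepsilon$, at cost $O\big((n+d^K\varepsilon^{-2+\gamma})\ln^K(n/\varepsilon)\big)$.
\end{corollary}
\begin{proof}
Take $\varepsilon=n^{-1/2-a}$ and $d=\lceil n^{4a}\rceil$ for a small constant $a>0$. Then $d^K\varepsilon^{-2+\gamma}=O(n)$, whereas Theorem~\ref{thm:main} gives cost $\Omega(n^{1+a})$.
\end{proof}

\textit{Discussion.} The substance of Theorem~\ref{thm:main} lies in the range $\varepsilon<n^{-1/2}$. There the bound can exceed, by a power of $n$, the number of bits needed to write down a solution. Some cap in terms of $d$ is unavoidable, because $A^\top A$ has at most $nd^2$ non-zeros and a method can read them all.

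\section{Random quadratics near the spectral edge}\label{sec:lower}

Fix an integer $\ell\ge320$. It plays the role of the number of passes over the coordinates. Put
\[
\theta=1/\ell,\qquad t=160\,\theta,\qquad \sigma=(1+t^2/4)^{-1},\qquad\rho=\sigma^{-2}-1 .
\]
Note that $t\le1/2$ and $0<\rho\le t^2$. For a symmetric matrix $W$ of order $m$ define
\[
q_W(x)=x^\top\big((2+\theta^2)I-W\big)x-2x_1+1,\qquad x\in\bR^m .
\]

The first lemma shows that shrinking a GOE matrix by a factor $1-O(\theta^2)$ raises the minimum of $q_W$ at least tenfold.

\begin{lemma}\label{lem:edge}
Let $W$ be a GOE matrix of order $m\ge2\ell^3$. Except with probability at most $p=4m^2\exp(-m/(576\ell^3))$, all of the following hold:
\begin{enumerate}
\item[(a)] $q_W(x)\ge(x_1-1)^2+\theta^2\|x\|^2/2$ for all $x$; in particular $\lambda_{\max}(W)\le2+\theta^2/2$;
\item[(b)] $\min_x q_W(x)\le4\theta$;
\item[(c)] $q_{\sigma W}(x)\ge40\theta$ for all $x$.
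\end{enumerate}
\end{lemma}

The second lemma is due to Hadar et al.~\cite{hadar}. We do not need their sharp constant.

\begin{lemma}\label{lem:corr}
Let Alice and Bob hold standard Gaussian vectors of the same dimension. Under $\bP_\rho$, the pairs of corresponding coordinates are independent, jointly Gaussian, and have correlation $\rho\in[0,1/2]$. The transcript $\Pi$ of any deterministic protocol with at most $k$ bits satisfies
\[
\KL(\bP_\rho^\Pi\,\|\,\bP_0^\Pi)\le C\rho^2k .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:A}. We combine them through a consequence of the data processing inequality: for any event $E$,
\begin{equation}\label{eq:dpi}
\KL(\bP\|\bP')\ge\bP(E)\ln\frac1{\bP'(E)}-\ln2 .
\end{equation}

\textit{The hard distribution.} Let $N\ge1$, $m$ and $n\ge2$ be integers with
\begin{equation}\label{eq:size}
Nm\le n,\qquad m\ge C_0\,\ell^3\ln n ,
\end{equation}
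where $C_0$ is a large absolute constant. Then
\begin{equation}\label{eq:p}
30Np\le1,\qquad 4p\le\exp\big(-m/(1000\ell^3)\big).
\end{equation}

Alice holds matrices $X_1,\dots,X_N$ and Bob holds $Y_1,\dots,Y_N$. Each party's matrices are independent GOE matrices of order $m$, multiplied by $\sigma/\sqrt2$. Under $\bP_\rho$ the corresponding entries of $X_j$ and $Y_j$ have correlation $\rho$, as in Lemma~\ref{lem:corr}. Under $\bP_0$ they are independent.

Since $\sigma^2(1+\rho)=1$, the sum $X_j+Y_j$ is a GOE matrix under $\bP_\rho$. Under $\bP_0$ it is $\sigma$ times a GOE matrix. Write $q_j=q_{X_j+Y_j}$.

Let $\mathcal G$ be the event that, for every $j$, the matrix $X_j+Y_j$ satisfies (a) and (b), and $\|X_j\|,\|Y_j\|\le2$. Apply Lemma~\ref{lem:edge} to the sums, and to $\pm X_j$ and $\pm Y_j$ after rescaling. This gives
\[
\bP_\rho(\mathcal G)\ge1-5Np\ge5/6 .
\]

\begin{prop}\label{prop:core}
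Assume~\eqref{eq:size}. Let the transcript of a deterministic $k$-bit protocol determine vectors $x^1,\dots,x^N\in\bR^m$. Suppose that with $\bP_\rho$-probability at least $1/2$, the event $\mathcal G$ holds and $q_j(x^j)\le32\theta$ for at least $N/2$ indices $j$. Then $k\ge cNm\ell$.
\end{prop}

\begin{proof}
We append a verification stage. For each $j$, Alice sends the integer $\lfloor\ell\,\langle x^j,X_jx^j\rangle\rfloor$ if its modulus is at most $128\ell^2$, and a failure symbol otherwise. From the integer and $Y_j$, Bob computes a number $\bar q_j$ with
\[
q_j(x^j)\le\bar q_j\le q_j(x^j)+\theta .
\]
He accepts $j$ if he received an integer and $\bar q_j\le33\theta$. Finally he announces whether he accepted at least $N/2$ indices. Call this event $E$. The extended protocol uses at most $k+CN\ln\ell$ bits.

On $\mathcal G$, the inequality $q_j(x^j)\le32\theta$ and (a) give $\|x^j\|^2\le64\ell$. Hence $|\langle x^j,X_jx^j\rangle|\le128\ell$, and $j$ is accepted. Therefore $\bP_\rho(E)\ge1/2$.

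For any input, acceptance of $j$ implies $\inf q_j<40\theta$. Under $\bP_0$ the events $\{\inf q_j<40\theta\}$ are independent, and by (c) each has probability at most $p$. By~\eqref{eq:p},
\[
\bP_0(E)\le2^Np^{N/2}\le\exp\big(-Nm/(2000\ell^3)\big).
\]

Lemma~\ref{lem:corr} and~\eqref{eq:dpi} now yield
\[
C\rho^2(k+CN\ln\ell)\ \ge\ \frac{Nm}{4000\,\ell^3}-\ln2\ \ge\ \frac{Nm}{8000\,\ell^3}.
\]
As $\rho^2\le160^4\ell^{-4}$, we get $k+CN\ln\ell\ge cNm\ell$, with $c$ and $C$ independent of $C_0$. For $C_0$ large, the term $CN\ln\ell$ is at most half of the right-hand side.
\end{proof}

\textit{Separating the two matrices.} Every partial derivative of $q_j$ involves both $X_j$ and $Y_j$. We remove this coupling with an auxiliary variable. Work on $\mathcal G$ and put $B_j=3I+Y_j$, so that $I\preceq B_j\preceq5I$. For $v=(x,y)\in\bR^{2m}$ let
\begin{equation}\label{eq:F}
F_j(v)=q_j(x)+(y-B_jx)^\top B_j^{-1}(y-B_jx)=v^\top H_jv-2v_1+1,
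\end{equation}
where
\[
H_j=\begin{pmatrix}(5+\theta^2)I-X_j&-I\\-I&B_j^{-1}\end{pmatrix}.
\]
Alice knows the first $m$ rows of $H_j$, and Bob knows the last $m$ rows.

The diagonal entries of $H_j$ are at most $8$, and $\|H_j\|\le9$. By (a),
\[
v^\top H_jv\ge\tfrac12\theta^2\|x\|^2+\tfrac15\|y-B_jx\|^2 .
\]
Also $\|v\|^2\le51\|x\|^2+2\|y-B_jx\|^2$. Hence
\begin{equation}\label{eq:cond}
(102\,\ell^2)^{-1}I\preceq H_j\preceq9I .
\end{equation}

By (a) and (b), the minimizer $\hat x^j$ of $q_j$ satisfies $\|\hat x^j\|^2\le8\ell$. The minimizer $\hat v^j=(\hat x^j,B_j\hat x^j)$ of $F_j$ therefore satisfies
\begin{equation}\label{eq:witness}
0\le F_j(\hat v^j)\le4\theta,\qquad\|\hat v^j\|_1\le\sqrt{2m\cdot26\cdot8\ell}\le21\sqrt{m\ell}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k$ be the cost of the method.

\emph{A counting bound.} Put $r=\lfloor\min\{n/2,1/(16\varepsilon^2)\}\rfloor\ge2$. Take $A=[I_r,-I_r,0]$ and $b=h/r$, with $h$ uniform in $\{\pm1\}^r$. This system has an exact solution in $\Delta_n$.

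If $\|Ax-b\|\le\varepsilon$, the signs of $Ax$ differ from $h$ in at most $\varepsilon^2r^2\le r/16$ places. By Hoeffding's inequality, a fixed $x$ succeeds with probability at most $e^{-r/3}$. For fixed random numbers the method has at most $2^k$ outputs, so $2^ke^{-r/3}\ge2/3$. Thus
\begin{equation}\label{eq:count}
k\ge r/6\ge c\min\{\varepsilon^{-2},n\}.
\end{equation}

\emph{Parameters.} Put
\[
m=\lfloor d/8\rfloor,\qquad\ell=\Big\lfloor\min\Big\{\frac1{6\varepsilon\sqrt n},\ \Big(\frac m{C_0\ln n}\Big)^{1/3}\Big\}\Big\rfloor .
\]
If $\ell<320$, then $\sqrt n/\varepsilon\le Cn$ or $d\le C\ln n$, and \eqref{eq:count} proves the theorem. Otherwise let $N=\lfloor n/(8m)\rfloor\ge1$. Then $n/16\le Nm\le n/8$ and~\eqref{eq:size} holds. It remains to show that $k\ge cNm\ell$.

\emph{The instance.} Put $R=\sqrt{2\theta N}/\varepsilon$. Write the vector $v=(v^1,\dots,v^N)$, with $v^j=(x^j,y^j)$, as $v=R(u^+-u^-)$. Here $u^+,u^-\in\bR^{2Nm}$ are disjoint groups of coordinates of $u\in\Delta_n$. Place the $2Nm$ coordinates that represent the vectors $x^j$ in $S_1$, and the $2Nm$ that represent the vectors $y^j$ in $S_2$. At least $n/2$ coordinates are unused, so every $v$ with $\|v\|_1\le R$ is represented.

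On $\mathcal G$ let $H=\operatorname{diag}(H_1,\dots,H_N)$ and $g=(e_1,\dots,e_1)$. Define
\[
A=\frac1{\sqrt8}\begin{pmatrix}H^{1/2}&-H^{1/2}&0\\0&0&0\end{pmatrix},\qquad
b=\frac1{\sqrt8\,R}\begin{pmatrix}H^{-1/2}g\\ \big(\sum_jF_j(\hat v^j)\big)^{1/2}\end{pmatrix}.
\]
The three groups of columns correspond to $u^+$, $u^-$ and the unused coordinates. Completing the square in~\eqref{eq:F} gives
\begin{equation}\label{eq:res}
\|Au-b\|^2=\frac1{8R^2}\sum_jF_j(v^j)=\frac{\varepsilon^2}{16\,\theta N}\sum_jF_j(v^j).
\end{equation}

Each row and column of $A$ has at most $4m\le d$ non-zeros. The squared column norms are at most $\max_iH_{ii}/8\le1$, and $\|b\|^2=\varepsilon^2\ell/16\le1$. Next,
\[
\frac{(21N\sqrt{m\ell})^2}{R^2}=\frac{441}2\,Nm\,\ell^2\varepsilon^2\le\frac{441}{2\cdot8\cdot36}<1 .
\]
By~\eqref{eq:witness}, the point $(\hat v^1,\dots,\hat v^N)$ is represented in $\Delta_n$, and by~\eqref{eq:res} its residual is at most $\varepsilon/2$. So $(A,b)$ is an instance of Problem~\eqref{eq:main}.

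\emph{The protocol.} Neither $\|b\|$ nor $A^\top b=(g,-g,0)/(8R)$ depends on the random matrices. The rows of $A^\top A$ indexed by $S_1$ depend only on the $X_j$, and those indexed by $S_2$ only on the $Y_j$. Alice and Bob can therefore answer the questions of the method, one bit per question. A party that holds a matrix of norm above $2$ answers with zeros.

With probability at least $\frac56\cdot\frac23>\frac12$, the event $\mathcal G$ holds and the method succeeds. Fix its random numbers so that this remains true under $\bP_\rho$. On this event,~\eqref{eq:res} gives $\sum_jF_j(v^j)\le16\theta N$. Since $F_j(v^j)\ge q_j(x^j)\ge0$, at least $N/2$ indices satisfy $q_j(x^j)\le32\theta$. Proposition~\ref{prop:core} gives $k\ge cNm\ell$.
\end{proof}

\textit{Discussion.} The exponent comes from a mismatch of powers. A relative change $\theta^2$ in scale contributes $\theta^4$ nats of evidence per bit. At the spectral edge, the same change is a large deviation of exponent $n\theta^3$. The ratio is $n/\theta$, and $1/\theta$ is the order of the square root of the condition number.

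\section{Positive definite systems and exact oracles}\label{sec:more}

We now use a single dense block, $N=1$. Below, $\kappa_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:system}
Let $n$ be even and $\kappa_0\le\kappa\le(n/\ln n)^{2/3}$. Alice holds the first $n/2$ rows, and Bob the last $n/2$ rows, of a symmetric positive definite matrix $H$ with condition number at most $\kappa$. After a randomized protocol, each of them outputs the corresponding half of a vector $v$. Suppose that for every such $H$ we have $\|Hv-e_1\|\le1/\kappa$ with probability at least $2/3$. Then the protocol uses at least $cn\sqrt\kappa$ bits in the worst case.
\end{theorem}

\begin{proof}
Take $m=n/2$ and $\ell=\lfloor c_1\sqrt\kappa\rfloor$. For a small constant $c_1$, condition~\eqref{eq:size} holds and $\kappa\ge1000\ell^2$. By~\eqref{eq:cond}, the matrix $H_1$ is an admissible input on $\mathcal G$. As before, fix the random numbers so that $\mathcal G$ and success occur together with $\bP_\rho$-probability at least $1/2$.

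On this event the output $v=(x,y)$ satisfies
\[
q_1(x)\le F_1(v)=F_1(\hat v^1)+\|H_1^{-1/2}(H_1v-e_1)\|^2\le4\theta+102\ell^2/\kappa^2\le5\theta .
\]
By (a), $\|x\|^2\le10\ell$.

The ball of radius $\sqrt{10\ell}$ has a $\sqrt\theta$-net with at most $(8\ell)^m$ points. Let Alice announce the net point $x'$ nearest to $x$. The function $q_1$ is non-negative and its quadratic part has norm at most $7$, so $\sqrt{q_1}$ is $\sqrt7$-Lipschitz. Thus
\[
q_1(x')\le(\sqrt5+\sqrt7)^2\theta\le32\theta .
\]
If the protocol uses $k$ bits, Proposition~\ref{prop:core} gives $k+\lceil m\log_2(8\ell)\rceil\ge cm\ell$. For $\kappa_0$ large this implies the claim.
\end{proof}

Next we drop the heaps and allow exact real answers. A \emph{scalar query} returns either $f(x)$ or $\langle\nabla f(x),h\rangle$, for arbitrary adaptively chosen $x,h\in\bR^n$.

\begin{theorem}\label{thm:exact}
Let $\kappa_0\le LR^2/\delta\le(n/\ln n)^{2/3}$. Consider convex quadratics $f$ on $\bR^n$ with $\nabla^2f\preceq LI$ and with a minimizer of norm at most $R$. Suppose that a randomized method finds, for each such $f$, a point with $f(x)-\min f\le\delta$ with probability at least $2/3$. Then it makes at least $cn\sqrt{LR^2/\delta}$ scalar queries in the worst case.
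\end{theorem}

\begin{proof}
Take $m=n$ and $\ell=\lfloor c_1\sqrt{LR^2/\delta}\rfloor$, with $c_1\le1/2$ small enough for~\eqref{eq:size}. Let
\[
f(x)=\frac{LR^2}{80\,\ell}\;q_W\big(\sqrt{8\ell}\,x/R\big).
\]
For a GOE matrix $W$, with probability at least $1-2p$, properties (a) and (b) hold and $(2+\theta^2)I-W\preceq5I$. Then $f$ is admissible. At a $\delta$-solution, the corresponding value of $q_W$ is at most $4\theta+80\ell\delta/(LR^2)\le32\theta$.

Let the method make $k$ queries, and add one query for the value at its output. Let $E$ be the event that the corresponding value of $q_W$ is at most $32\theta$. After the random numbers are fixed, $E$ has probability at least $1/2$. If $W$ is instead $\sigma$ times a GOE matrix, then by (c) the event $E$ has probability at most $p$.

Each answer is a known constant plus a linear functional of $W$. Orthogonalize this functional against the earlier ones. Given the past, the answer is either determined, or equivalent to a fresh variable whose law is $\mathcal N(0,1)$ in the first case and $\mathcal N(0,\sigma^2)$ in the second. The relative entropy of these two laws is $(\rho-\ln(1+\rho))/2\le\rho^2/4$. The chain rule, \eqref{eq:dpi} and~\eqref{eq:p} give
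\[
(k+1)\rho^2/4\ge n/(2000\ell^3)-\ln2 .
\]
Hence $k\ge cn\ell$.
\end{proof}

\textit{Discussion.} The conjugate gradient method solves the problem of Theorem~\ref{thm:system} by exchanging $O(n\sqrt\kappa\ln\kappa)$ numbers. In the stated range, local factorizations and compressed messages can therefore save at most logarithmic factors and the word length in the worst case. We do not claim the same bound for a sum of two convex functions held separately, which is the setting of~\cite{tsitsiklis}.

Accelerated random coordinate descent uses $O(n\sqrt{LR^2/\delta})$ partial derivatives~\cite{nesterov,lu}. So Theorem~\ref{thm:exact} is tight up to a constant.

\section{Accelerated $\ell_1$-gradient descent}\label{sec:upper}

In this section $f$ is any differentiable convex function on $\Delta_n$ such that
\begin{equation}\label{eq:class}
\|\nabla f(x)\|_\infty\le2,\qquad f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_1^2 .
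\end{equation}
The objective $\frac12\|Ax-b\|^2$ has these properties. Any point within $3\varepsilon^2/8$ of its minimal value solves Problem~\eqref{eq:main}.

We use the step of \texttt{NL1} with the simplex kept as a constraint. This is the GS-1 rule of Ramesh et al.~\cite{ramesh}. For a function $\Psi$ and a point $u\in\Delta_n$, let $g$ be $\nabla\Psi(u)$ rounded to multiples of $\zeta$. An \emph{$(M,\zeta)$-step} is
\begin{equation}\label{eq:step}
u^+\in\argmin_{y\in\Delta_n}\Big\{\langle g,y-u\rangle+\frac M2\|y-u\|_1^2\Big\}.
\end{equation}

\begin{lemma}\label{lem:step}
Starting from a point with $s$ non-zeros, $J$ steps~\eqref{eq:step} can be performed with at most $3J+s$ coordinate changes and $O(J+s)$ heap look-ups.
\end{lemma}
\begin{proof}
For a given transferred mass $\mu$, the linear term is smallest when the mass goes to $j=\argmin_ig_i$ and is taken from the support of $u$ in decreasing order of $g_i$. While coordinate $i$ is being drained, the derivative of the objective in $\mu$ is $4M\mu-(g_i-g_j)$. This increases with $\mu$, so we stop once it is non-negative or no mass is left.

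A step thus changes coordinate $j$, at most one partly drained coordinate, and the coordinates that it empties. It adds at most one index to the support. Hence at most $s+J$ coordinates are emptied in total.
\end{proof}

We place these steps inside the contracting proximal method of Doikov and Nesterov~\cite{doikov}. The prox-function is the entropy shifted by $1/n$, whose Bregman distance on $\Delta_n$ is
\[
V(u,z)=\sum_i(u_i+1/n)\ln\frac{u_i+1/n}{z_i+1/n}.
\]
Because of the shift, each subproblem has condition number $O(n)$ in the $\ell_1$ norm.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: Accelerated $\ell_1$-gradient descent}

Set $T=\lceil6\varepsilon^{-1}\sqrt{(\ln n)/n}\,\rceil$, $\eta=(3nT)^{-2}$, $\zeta=\eta/(128n)$ and $J=1+\lceil16n\ln(10n/\eta)\rceil$. Start from $x^0=z^0=(1/n,\dots,1/n)$ and $s_0=0$.

For $k=0,\dots,T-1$:
\begin{enumerate}
\item Put $a_{k+1}=n(k+1)/2$, $s_{k+1}=s_k+a_{k+1}$, and
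\[
\Psi_k(u)=s_{k+1}f\Big(\frac{s_kx^k+a_{k+1}u}{s_{k+1}}\Big)+V(u,z^k).
\]
\item Obtain $z^{k+1}$ by $J$ consecutive $(2n,\zeta)$-steps for $\Psi_k$ from $z^k$.
\item Put $x^{k+1}=(s_kx^k+a_{k+1}z^{k+1})/s_{k+1}$.
\end{enumerate}
Return $x^T$.
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:upper}
Let $n\ge4$ and $0<\varepsilon\le1/6$, and let $f$ be convex and satisfy~\eqref{eq:class}. A point $x\in\Delta_n$ with $f(x)-\min_{\Delta_n}f\le3\varepsilon^2/8$ can be found deterministically with
\[
O\Big(\min\Big\{\frac1{\varepsilon^2},\ \frac{\sqrt n}\varepsilon\ln^{3/2}\frac n\varepsilon\Big\}\Big)
\]
coordinate changes and heap look-ups, using keys of $O(\ln(n/\varepsilon))$ bits.
\end{theorem}

The proof is in Appendix~\ref{app:B}.

\section{Conclusion}

For $n^{-1/2}(1+d/\ln n)^{-1/3}\le\varepsilon\le1/6$, the optimal cost of split methods for $d$-sparse linear equations over the simplex is $\min\{\varepsilon^{-2},\sqrt n/\varepsilon\}$, up to logarithmic factors. This holds with or without randomization. The iteration count of \texttt{S-FW} is thus essentially optimal down to $\varepsilon=n^{-1/2}$, and below that accuracy acceleration helps but must pay a factor $\sqrt n$.

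We have not determined the complexity for smaller $\varepsilon$. Our argument needs blocks of order at least $\ell^3$, because the largest eigenvalue of a GOE matrix fluctuates on the scale $m^{-2/3}$. It is also open whether the bound $\sqrt n/\varepsilon$ holds for methods that read the rows and columns of $A$ itself.

\appendix
\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
We use the tridiagonal model of the GOE~\cite{dumitriu}. Householder reflections that fix $e_1$ reduce $W$ to a tridiagonal matrix with independent entries. Its diagonal entries are $\alpha_j\sim\mathcal N(0,2/m)$, and its off-diagonal entries are $\beta_j\sim\chi_{m-j}/\sqrt m$ for $1\le j<m$. Properties (a)--(c) are invariant under this change of basis, so we assume that $W$ is tridiagonal.

\emph{The good event.} Put $\xi_j=\beta_j-\bE\beta_j$. A $\chi$ variable is a $1$-Lipschitz function of a standard Gaussian vector. So $\xi_j$ is sub-Gaussian with variance proxy $1/m$, and its variance is at most $1/m$. It follows that
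\begin{equation}\label{eq:mean}
1-\frac{j+1}m\le\sqrt{\frac{m-j-1}m}\le\bE\beta_j\le1 .
\end{equation}

A sum of at most $\ell$ consecutive terms of $(\alpha_j)$ or of $(\xi_j)$ has variance proxy at most $2\ell/m$. It exceeds $\theta/12$ in modulus with probability at most $2\exp(-m/(576\ell^3))$. There are at most $2m^2$ such sums. So with probability at least $1-p$ none of them exceeds $\theta/12$ in modulus. We work on this event.

\emph{Summation by parts.} Extend all sequences by zeros to the right, and write $(Du)_j=u_{j+1}-u_j$. Let $\mathcal I$ be a window of $\ell$ consecutive indices, and let $j_0$ minimize $|u_j|$ over $\mathcal I$. Expand each $u_j-u_{j_0}$ into increments. This gives
\[
\Big|\sum_{j\in\mathcal I}\xi_ju_j\Big|\le\frac\theta{12}\Big(|u_{j_0}|+\sum_{j\in\mathcal I}|(Du)_j|\Big)\le\frac\theta{12}\sum_{j\in\mathcal I}\big(\theta|u_j|+|(Du)_j|\big).
\]
The same holds with $\alpha_j$ in place of $\xi_j$.

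Both $u_j=x_j^2$ and $u_j=x_jx_{j+1}$ satisfy $\|u\|_1\le\|x\|^2$ and $\|Du\|_1\le2\|x\|\,\|Dx\|$. Put $\nu(x)=\sum_j\alpha_jx_j^2+2\sum_j\xi_jx_jx_{j+1}$. Summing over disjoint windows, we obtain
\begin{equation}\label{eq:noise}
|\nu(x)|\le\tfrac14\big(\theta^2\|x\|^2+2\theta\|x\|\,\|Dx\|\big)\le\tfrac12\big(\|Dx\|^2+\theta^2\|x\|^2\big).
\end{equation}
A direct expansion shows that
\begin{equation}\label{eq:identity}
x^\top(2I-W)x=x_1^2+\|Dx\|^2-\nu(x)+2\sum_{j<m}(1-\bE\beta_j)x_jx_{j+1}.
\end{equation}

\emph{Properties (a) and (c).} Let $x\ge0$ and $\tau\ge0$. The last sum in~\eqref{eq:identity} is non-negative. Telescoping gives $x_1^2\le2\|x\|\,\|Dx\|$, and so $\tau x_1^2\le\|Dx\|^2+\tau^2\|x\|^2$. Together with~\eqref{eq:noise} this yields
\begin{equation}\label{eq:form}
x^\top(2I-W)x+\frac{\theta^2+\tau^2}2\|x\|^2\ge\Big(1+\frac\tau2\Big)x_1^2 .
\end{equation}
Since $\beta_j\ge0$, replacing the entries of $x$ by their moduli does not decrease $x^\top Wx$. Hence~\eqref{eq:form} holds for all $x$. The choice $\tau=0$ gives (a).

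Next, $(2+\theta^2)/\sigma-2\ge(\theta^2+t^2)/2$. So~\eqref{eq:form} with $\tau=t$ gives
\[
q_{\sigma W}(x)\ge\sigma(1+t/2)x_1^2-2x_1+1\ge1-\frac{1+t^2/4}{1+t/2}\ge\frac t4=40\theta ,
\]
where the last inequality uses $t\le1/2$. This is (c).

\emph{Property (b).} Take $x_j=\max\{0,1-(j-1)\theta\}$. Then $x_1=1$, $\|Dx\|^2=\theta$ and $\theta^2\|x\|^2\le\theta$. By~\eqref{eq:mean}, \eqref{eq:noise} and~\eqref{eq:identity},
\[
q_W(x)\le\tfrac32\big(\|Dx\|^2+\theta^2\|x\|^2\big)+2\ell^2/m\le4\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
We follow the plan of~\cite{hadar}, with the conditioning used for direct sums in~\cite{barak}. First let the inputs $X$ and $Y$ be vectors of uniform signs, with independent pairs $(X_i,Y_i)$ and $\bE X_iY_i=\rho$. All mutual informations are taken under $\bP_\rho$.

\emph{Step 1: rectangles.} The inputs that produce a transcript $\pi$ form a product set $\mathcal A_\pi\times\mathcal B_\pi$. Let $a_\pi$ and $b_\pi$ be the uniform measures of its factors, so that $\bP_0(\pi)=a_\pi b_\pi$. Given $\pi$, the vector $X$ lies in $\mathcal A_\pi$. Hence $I(X;\Pi)\ge\bE\ln(1/a_\Pi)$, and likewise $I(Y;\Pi)\ge\bE\ln(1/b_\Pi)$. Moreover, $I(X,Y;\Pi)$ is the entropy of $\Pi$. Therefore
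\[
\KL(\bP^\Pi_\rho\|\bP^\Pi_0)\le I(X;\Pi)+I(Y;\Pi)-I(X,Y;\Pi)=I(X;Y)-I(X;Y\mid\Pi).
\]

Put $U_i=(\Pi,X_{<i},Y_{>i})$. By the chain rule,
\[
I(X;Y\mid\Pi)=\sum_iI(X_i;Y\mid\Pi,X_{<i})\ge\sum_iI(X_i;Y_i\mid U_i).
\]
Thus
\begin{equation}\label{eq:single}
\KL(\bP^\Pi_\rho\|\bP^\Pi_0)\le\sum_i\big[I(X_i;Y_i)-I(X_i;Y_i\mid U_i)\big].
\end{equation}

\emph{Step 2: one coordinate.} Given $(X_{\le i},Y_{\ge i})$, the vectors $X_{>i}$ and $Y_{<i}$ are independent, and their laws do not depend on $(X_i,Y_i)$. So the conditional probability of $\mathcal A_\pi\times\mathcal B_\pi$ factors into a function of $X_i$ and a function of $Y_i$. The law of $(X_i,Y_i)$ given $U_i$ is therefore proportional to
\begin{equation}\label{eq:law}
(1+\rho xy)(1+\alpha x)(1+\beta y),\qquad x,y\in\{\pm1\},
\end{equation}
for some $\alpha=\alpha_i(U_i)$ and $\beta=\beta_i(U_i)$ in $[-1,1]$.

Let $\Phi(\alpha,\beta,\rho)$ be the mutual information of the law~\eqref{eq:law}. We claim that
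\begin{equation}\label{eq:Phi}
\Phi(0,0,\rho)-\Phi(\alpha,\beta,\rho)\le C\rho^2(\alpha^2+\beta^2).
\end{equation}
If $\max\{|\alpha|,|\beta|\}\ge1/2$, this follows from $\Phi\ge0$ and the $\chi^2$ bound $\Phi(0,0,\rho)\le\rho^2$.

In a neighbourhood of the cube $|\alpha|,|\beta|,|\rho|\le1/2$, the function $\Phi$ is smooth and non-negative, and it vanishes at $\rho=0$. Hence $\Phi=\rho^2\tilde\Phi$ with $\tilde\Phi$ smooth. Flipping both signs shows that $\tilde\Phi(-\alpha,-\beta,\rho)=\tilde\Phi(\alpha,\beta,\rho)$. So the gradient of $\tilde\Phi$ in $(\alpha,\beta)$ vanishes at $\alpha=\beta=0$. Its second derivatives are bounded on the cube, and~\eqref{eq:Phi} follows.

\emph{Step 3: summation.} Under~\eqref{eq:law}, the mean of $x$ given $y$ is $(\alpha+\rho y)/(1+\alpha\rho y)$. It differs from $\rho y$ by at least $(1-\rho)|\alpha|\ge|\alpha|/2$. By Pinsker's inequality,
\[
\bE\,\alpha_i^2\le8\,I(X_i;U_i\mid Y_i)\le8\,I(X_i;\Pi,X_{<i},Y_{\ne i}\mid Y_i)=8\,I(X_i;\Pi\mid X_{<i},Y).
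\]
The equality holds because $(X_{<i},Y_{\ne i})$ is independent of $(X_i,Y_i)$. Hence $\sum_i\bE\alpha_i^2\le8I(X;\Pi\mid Y)\le8k$. By symmetry, $\sum_i\bE\beta_i^2\le8k$. With~\eqref{eq:single} and~\eqref{eq:Phi}, this proves the lemma for signs, in every dimension.

\emph{Step 4: Gaussian inputs.} A $k$-bit protocol is described by finitely many Borel sets, one for each node of its tree. Suppose first that they are finite unions of boxes. Run the protocol on vectors whose coordinates are normalized sums of $r$ correlated signs. This is a $k$-bit protocol on signs. As $r\to\infty$, both laws of its transcript converge to those for Gaussian inputs, by the central limit theorem. Relative entropy on a finite set is lower semicontinuous, so the bound passes to the limit.

General Borel sets can be approximated in Gaussian measure by finite unions of boxes. Each party's input has the same law under $\bP_\rho$ and $\bP_0$, so both laws of the transcript converge again. Lower semicontinuity completes the proof.
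\end{proof}

\section{Missing Proofs in Section~\ref{sec:upper}}\label{app:B}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Psi$ be convex and satisfy the quadratic upper bound in~\eqref{eq:class} with $M/2$ in place of $1/2$. Let $\hat u$ minimize $\Psi$ on $\Delta_n$, and put $\Gamma(u)=\Psi(u)-\Psi(\hat u)$. Compare $u^+$ with $u+\lambda(\hat u-u)$ in~\eqref{eq:step}. Rounding changes each of the two linear terms by at most $2\zeta$. So for every $\lambda\in[0,1]$,
\begin{equation}\label{eq:rec}
\Gamma(u^+)\le(1-\lambda)\Gamma(u)+\frac{M\lambda^2}2\|u-\hat u\|_1^2+4\zeta .
\end{equation}

\emph{The first bound.} Start at a vertex and make $J_0=\lceil32/\varepsilon^2\rceil$ steps for $\Psi=f$, with $M=1$ and $\zeta=(J_0+2)^{-2}$. Let $\Gamma_j$ be the gap after $j$ steps. With $\lambda_j=2/(j+2)$, inequality~\eqref{eq:rec} gives $\Gamma_{j+1}\le(1-\lambda_j)\Gamma_j+3\lambda_j^2$. By induction, $\Gamma_{J_0}\le12/(J_0+2)\le3\varepsilon^2/8$. Lemma~\ref{lem:step} bounds the work by $O(\varepsilon^{-2})$.

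\emph{The second bound.} We may assume that $\varepsilon<n^{-1/2}$, since otherwise the first bound is the smaller one. Run Algorithm~1.

The Hessian of $V(\cdot,z)$ is $\operatorname{diag}(1/(u_i+1/n))$. Its quadratic form at $h$ is at most $n\|h\|_1^2$, and by the Cauchy--Schwarz inequality at least $\|h\|_1^2/2$. Also $s_k=nk(k+1)/4$, so $a_{k+1}^2/s_{k+1}\le n$. Hence $M=2n$ is valid for $\Psi_k$. If $\hat u$ minimizes $\Psi_k$, the optimality condition gives
\begin{equation}\label{eq:three}
\Psi_k(u)-\Psi_k(\hat u)\ge V(u,\hat u)\ge\|u-\hat u\|_1^2/4,\qquad u\in\Delta_n .
\end{equation}

By~\eqref{eq:rec} with $\lambda=1$, the gap after one inner step is at most $5n$. With $\lambda=1/(8n)$ and~\eqref{eq:three}, each later step satisfies
\[
\Gamma(u^+)\le\Big(1-\frac1{16n}\Big)\Gamma(u)+4\zeta .
\]
Thus $\Gamma(z^{k+1})\le5ne^{-(J-1)/(16n)}+64n\zeta\le\eta$, and $\|z^{k+1}-\hat u\|_1\le2\sqrt\eta$.

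Let $x^*$ minimize $f$ on $\Delta_n$. Along the simplex, the gradient of $V(x^*,\cdot)$ has entries $(z_i-x^*_i)/(z_i+1/n)$, which are at most $n$ in modulus. Hence
\[
V(x^*,z^{k+1})\le V(x^*,\hat u)+2n\sqrt\eta .
\]
Using~\eqref{eq:three} at $u=x^*$ and then the convexity of $f$, we get
\begin{align*}
s_{k+1}f(x^{k+1})&\le\Psi_k(z^{k+1})\le\Psi_k(x^*)-V(x^*,\hat u)+\eta\\
&\le s_kf(x^k)+a_{k+1}f(x^*)+V(x^*,z^k)-V(x^*,z^{k+1})+\eta+2n\sqrt\eta .
\end{align*}

We have $\eta+2n\sqrt\eta\le1/T$ and $V(x^*,z^0)\le2\ln n$. Summing over $k$ gives
\[
f(x^T)-f(x^*)\le\frac{2\ln n+1}{s_T}\le\frac{12\ln n}{nT^2}\le\frac{\varepsilon^2}3 .
\]

Passing from one subproblem to the next changes at most $n$ coordinates of the point at which $f$ is evaluated. By Lemma~\ref{lem:step}, the total work is therefore
\[
O\big(T(J+n)\big)=O\big(\sqrt n\,\varepsilon^{-1}\ln^{3/2}(n/\varepsilon)\big).
\]
Finally, $\partial_i\Psi_k$ is determined by $\partial_if$ at a known point, and its modulus is at most $nT+\ln(n+1)$. After rounding to a multiple of $\zeta$ it occupies $O(\ln(n/\varepsilon))$ bits. The same is true of the keys in the first method.
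\end{proof}

\end{document}
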